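# ON FALSE CONVERGENCE OF WARM-STARTED INTERIOR METHODS FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior method converges falsely if its iterates tend to an infeasible point. We show that a warm start can cause this on strictly feasible semidefinite programs. We treat primal-dual Newton methods without corrector steps, whose barrier parameter does not exceed the mean complementarity. For matrices of order two, the Nesterov–Todd direction, and separate primal and dual steps that go any fixed fraction of the way to the boundary, failure is the rule: if the old solution is nondegenerate and has a rank-one slack, then for all perturbations outside a hyperplane, every sufficiently accurate warm start with a given lower bound on its centrality converges falsely. An explicit example fails for every Monteiro–Zhang direction, also with a common steplength. On the homogeneous self-dual model the opposite holds, in every order. There the Nesterov–Todd method, with a common fixed-fraction step and centering parameters bounded away from zero and one, drives residuals and complementarity to zero linearly from every interior point, without any neighborhood or merit function.

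**keywords:** semidefinite programming, interior method, warm start, false convergence, homogeneous self-dual model.

## 1. Introduction

We consider the semidefinite program

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad d^Tx\qquad\text{subject to}\quad \mathcal Ax-B\succeq0, \tag{1}$$

where $\mathcal A$ is an injective linear map into the symmetric matrices of order $m\ge2$. A *warm start* is an accurate approximate solution of a nearby problem, which has the same map $\mathcal A$ but data $(\tilde B,\tilde d)$.

Forsgren [4] described the first primal-dual search direction from a warm start in linear and nonlinear programming. He closed by noting a resemblance to the *false convergence* that Wächter and Biegler [15] found on a nonconvex problem; see also Sporre and Forsgren [13]. This leaves open what the later iterations do. Can a warm start trap the method on a well-posed convex problem, and what prevents it? We obtain the following answers for (1). The terms are defined in Section 2.

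- Let $m=2$, let the old solution be nondegenerate, and let the perturbation rotate it. Then the Nesterov–Todd method with separate fraction-to-the-boundary steps converges falsely from every sufficiently accurate start of given centrality (Theorem 4). Minimizing a linear function over a disc is an instance.
- On one problem of order two, false convergence occurs for all Monteiro–Zhang directions, with common or separate steps, although every iterate is perfectly centered (Theorem 5).
- Enforcing centrality does not make the warm start useful. In any order, for a nondegenerate solution and a rotating perturbation, Nesterov–Todd steps of common length that preserve centrality need $\Omega(1/\tilde\mu)$ iterations from a start with complementarity $\tilde\mu$ (Theorem 1).
- On the homogeneous model, Nesterov–Todd steps with the common fraction-to-the-boundary rule restore centrality by themselves. With centering parameters bounded away from zero and one, convergence is linear from every interior point, in any order (Theorem 7 and Corollary 8).

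The closest negative results are those of Muramatsu [8] and Muramatsu and Vanderbei [9], who showed that affine scaling can fail on semidefinite programs. Their iterates are feasible and have no centering term, and the Nesterov–Todd direction succeeds on the example in [9]. The published convergence proofs for long steps that we are aware of restrict the step beyond the fraction-to-the-boundary rule; see, e.g., Kojima, Megiddo and Mizuno [5, 6], Zhang [18], Monteiro and Zhang [7] and Potra and Sheng [11]. For the construction of warm starts, see Yildirim and Wright [17], Skajaa, Andersen and Ye [12] and Chen, Goulart and Jones [2].

## 2. Background

We write $U\bullet V=\operatorname{trace}(UV)$ and $\operatorname{sym}(M)=(M+M^T)/2$. Unmarked norms are Euclidean or Frobenius norms. A superscript $+$ refers to the next iterate.

### 2.1 Optimality conditions

A *solution* is a triple $(x,S,Y)$ with

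$$\mathcal A^*Y=d,\qquad \mathcal Ax-S=B, \tag{2}$$

$$SY=0,\qquad S\succeq0,\qquad Y\succeq0. \tag{3}$$

A point is *interior* if $S\succ0$ and $Y\succ0$. Its *mean complementarity* and *centrality* are

$$\nu=S\bullet Y/m,\qquad \gamma=\lambda_{\min}(SY)/\nu\in(0,1].$$

The barrier trajectory consists of the interior points that satisfy (2) and have $\gamma=1$. The Newton equations for (2) are

$$\mathcal A^*(Y+\Delta Y)=d,\qquad \mathcal A(x+\Delta x)-(S+\Delta S)=B. \tag{4}$$

Let $(x^*,S^*,Y^*)$ solve the nearby problem. As in [4], we use limiting Newton equations. They consist of (4) at this point and

$$\operatorname{sym}(\Delta S\,Y^*+S^*\Delta Y)=0. \tag{5}$$

We call the solution *nondegenerate* if this linear system is nonsingular. This holds under strict complementarity and primal and dual nondegeneracy [1], in which case the trajectory of the nearby problem converges to $(x^*,S^*,Y^*)$.

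The solution $(\Delta x^*,\Delta S^*,\Delta Y^*)$ of the limiting equations is linear in the perturbation $(B-\tilde B,d-\tilde d)$. We call the perturbation *rotating* if $Y^*\Delta S^*\ne0$. If $S^*$ and $Y^*$ are both nonzero, all perturbations outside a proper subspace are rotating. Indeed, for skew-symmetric $Z$, the pair $(ZS^*-S^*Z,\ ZY^*-Y^*Z)$ satisfies (5), so it arises from some perturbation, and $Y^*ZS^*\neq0$ for suitable $Z$.

### 2.2 Interior methods

At an interior point, choose $\sigma\in[0,1]$ and put $\mu=\sigma\nu$. Let $W\succ0$ satisfy $WSW=Y$. The *Nesterov–Todd (NT) direction* [10, 14] is the unique solution of (4) and

$$\Delta Y+W\Delta S\,W=\mu S^{-1}-Y. \tag{6}$$

Equation (6) is invariant under the interchange of $S$ and $Y$, and under $(S,Y)\mapsto(L^TSL,L^{-1}YL^{-T})$. Put

$$V=W^{1/2}SW^{1/2}=W^{-1/2}YW^{-1/2},\quad D_S=W^{1/2}\Delta S\,W^{1/2},\quad D_Y=W^{-1/2}\Delta Y\,W^{-1/2}.$$

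The matrices $V^2$ and $SY$ have the same eigenvalues, and $D_S\bullet D_Y=\Delta S\bullet\Delta Y$. Moreover,

$$D_S+D_Y=\mu V^{-1}-V,\qquad \|D_S+D_Y\|^2\le m\nu\Big(\frac{\sigma^2}{\gamma}+1-2\sigma\Big)\le \frac{m\nu}{\gamma}. \tag{7}$$

A step of length $\alpha$ in all variables gives

$$m\nu^+=\big(1-\alpha(1-\sigma)\big)m\nu+\alpha^2\,\Delta S\bullet\Delta Y. \tag{8}$$

Fix $\tau\in(0,1)$. Let $\hat\alpha_S$ and $\hat\alpha_Y$ be the largest steps, possibly infinite, that keep $S$ and $Y$ positive semidefinite. The *fraction-to-the-boundary rule* is

$$\alpha_S=\min\{1,\tau\hat\alpha_S\},\qquad \alpha_Y=\min\{1,\tau\hat\alpha_Y\}. \tag{9}$$

With *separate* steps, $(x,S)$ uses $\alpha_S$ and $Y$ uses $\alpha_Y$. With a *common* step, all variables use $\min\{\alpha_S,\alpha_Y\}$. We call an iteration based on (4) an *infeasible method*. It *converges falsely* if its iterates converge to a point that violates (2).

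### 2.3 The homogeneous model

For $u=(x,S,Y,\xi,\zeta)$, with scalars $\xi$ and $\zeta$, let

$$F(u)=\big(\mathcal A^*Y-\xi d,\ \ \mathcal Ax-\xi B-S,\ \ B\bullet Y-d^Tx-\zeta\big).$$

The *homogeneous method* [11, 16] works with $\mathbf S=\operatorname{diag}(S,\xi)$ and $\mathbf Y=\operatorname{diag}(Y,\zeta)$, to which $\nu$ and $\gamma$ then refer. Its direction satisfies (6) for this pair, together with $F(\Delta u)=-(1-\sigma)F(u)$.

The quadratic form $\mathbf S\bullet\mathbf Y$ vanishes on the kernel of $F$. This implies that the equations for the direction are nonsingular. Evaluating the form at $(1-\sigma)u+\Delta u$ and using (6) gives the known identity

$$\Delta\mathbf S\bullet\Delta\mathbf Y=0. \tag{10}$$

## 3. Warm starts with a centrality safeguard

A rotating perturbation makes $\Delta S\bullet\Delta Y$ negative and bounded away from zero. By (8), each step then uses up complementarity, of which a warm start has little. The following theorem makes this precise for any order.

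**THEOREM 1** *Assume that the old solution is nondegenerate and the perturbation is rotating. Let $\underline\gamma\in(0,1]$. There are a neighborhood $\mathcal N$ of $(S^*,Y^*)$ and constants $c,C>0$ with the following property. Let the infeasible NT method start in $\mathcal N$, with any $\sigma_k\in[0,1]$ and any common steplengths $\alpha_k\in[0,1]$ such that all iterates are interior and $\gamma_k\ge\underline\gamma$. Then, for $K\le c/\nu_0$,*

$$\sum_{k<K}\alpha_k+\|(S_K,Y_K)-(S_0,Y_0)\|\le C\sqrt{K\nu_0}.$$

*In particular, halving the residual of (2) takes $\Omega(1/\nu_0)$ iterations.*

**Proof** Consider an interior pair with $\gamma\ge\underline\gamma$ at a small distance $r$ from $(S^*,Y^*)$. Put $D=\|(D_S,D_Y)\|$. Since $V\succeq\sqrt{\gamma\nu}\,I$, we have $\sqrt{\gamma\nu}\,W\preceq Y$ and $\sqrt{\gamma\nu}\,W^{-1}\preceq S$. Also, $\|V\|=\sqrt{m\nu}$. Hence

$$Y\Delta S=W^{1/2}VD_SW^{-1/2}=O(D),\qquad S\Delta Y=W^{-1/2}VD_YW^{1/2}=O(D).$$

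The direction thus satisfies (4) and $\operatorname{sym}(\Delta S\,Y+S\Delta Y)=O(D)$. Nondegeneracy gives

$$(\Delta S,\Delta Y)=(\Delta S^*,\Delta Y^*)+O(D+r).$$

Consequently, $Y^*\Delta S^*=O(D+r)$. The left side is a fixed nonzero matrix, so $D$ is bounded away from zero for small $r$. It follows that $1+\|(\Delta S,\Delta Y)\|=O(D)$. By (7), for small $r$,

$$2\,\Delta S\bullet\Delta Y=\|D_S+D_Y\|^2-D^2\le-D^2/2.$$

Let these estimates hold for $r\le2r_0$. While the iterates remain in this ball, (8) gives $\sum_{k<K}\alpha_k^2D_k^2\le4m\nu_0$, and so $\sum_{k<K}\alpha_kD_k\le2\sqrt{mK\nu_0}$. This yields the stated bound. Let $\mathcal N$ be the ball of radius $r_0$, and choose $c$ with $C\sqrt c\le r_0$. By induction, the iterates remain in the larger ball for $K\le c/\nu_0$.

Finally, the residual is multiplied by $\prod_{k<K}(1-\alpha_k)\ge1-\sum_{k<K}\alpha_k$. ■

## 4. False convergence for matrices of order two

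We now use the rule (9) alone. Let $m=2$, let the old solution be nondegenerate, and let the perturbation be rotating. By (5), neither $S^*$ nor $Y^*$ is zero. In a suitable orthonormal basis, $Y^*=\operatorname{diag}(y^*,0)$ and $S^*=\operatorname{diag}(0,s^*)$ with $y^*,s^*>0$. Then (5) reads

$$\Delta S_{11}=0,\qquad \Delta Y_{22}=0,\qquad y^*\Delta S_{12}+s^*\Delta Y_{12}=0.$$

The rotating perturbations are thus those outside the hyperplane $\Delta S^*_{12}=0$.

Nondegeneracy excludes $n=3$. Equations (4) place $S+\Delta S$ and $Y+\Delta Y$ in translates of the range of $\mathcal A$ and of its orthogonal complement. Interchanging $S$ and $Y$ therefore reduces $n=2$ to $n=1$, and we may write $\mathcal Ax=xA$. We have $A_{11}\ne0$, since otherwise $\Delta Y=\operatorname{diag}(1,0)$ would give a null vector of the limiting equations. After changing the sign of a basis vector if necessary,

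$$\Delta S^*_{12}=B_{11}A_{12}/A_{11}-B_{12}<0. \tag{11}$$

Every interior pair has a unique representation

$$Y=y\begin{pmatrix}1&p\\p&p^2+g^2\end{pmatrix},\qquad S=s\begin{pmatrix}q^2+h^2&-q\\-q&1\end{pmatrix},\qquad y,s,g,h>0.$$

Put $e=p-q$ and $z=(g,h,e)$. Then

$$\|z\|^2=\frac{2\nu}{sy},\qquad \Phi(z):=\frac{\|z\|^2}{gh}=\frac{\operatorname{trace}(SY)}{\sqrt{\det(SY)}}\le\frac2\gamma. \tag{12}$$

Define

$$a=\frac e{g+h},\qquad b=\sqrt{1+a^2},\qquad a_Y=a+\tau(b-a),\qquad a_S=a-\tau(b+a),$$

$$T(z)=\Big(g\sqrt{b^2-a_Y^2},\ \ h\sqrt{b^2-a_S^2},\ \ ga_Y+ha_S\Big).$$

The map $T$ is continuous, is homogeneous of degree one, and preserves the region $g,h>0$. It depends on neither the data nor $\sigma$. The next lemma shows that it governs the iteration near the old solution.

**LEMMA 2** *For each $\Lambda$ there is a neighborhood of $(S^*,Y^*)$ in which the NT step with separate steplengths (9) satisfies*

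$$(\Delta S,\Delta Y)=O(1),\qquad \alpha_S,\alpha_Y=O(\|z\|),\qquad z^+=T(z)+O(\|z\|^2),$$

*uniformly over $\sigma\in[0,1]$ and interior pairs with $\Phi(z)\le\Lambda$.*

**Proof** Put $\rho=\|z\|$. Then $\rho/\Lambda\le g,h\le\rho$, the number $a$ is bounded, and $\mu=O(\rho^2)$. Let

$$c=\frac{hp+gq}{g+h},\qquad L=\begin{pmatrix}1&0\\c&1\end{pmatrix}.$$

A bar denotes the transformation $L^{-1}(\cdot)L^{-T}$ for $Y$ and $\Delta Y$, and $L^T(\cdot)L$ for $S$, $\Delta S$, $A$ and $B$. The matrix $L$ tends to $I$ as the neighborhood shrinks. Since $p-c=ag$ and $c-q=ah$,

$$\bar Y=y\begin{pmatrix}1&ag\\ag&b^2g^2\end{pmatrix},\qquad \bar S=s\begin{pmatrix}b^2h^2&ah\\ah&1\end{pmatrix}.$$

The scaling matrix of this pair is $\sqrt{y/s}\,\operatorname{diag}(1/(bh),\,bg)$. The entries $11$, $12$ and $22$ of $\mu\bar S^{-1}-\bar Y$ are $O(1)$, $O(\rho)$ and $O(\rho^2)$, respectively. Hence (6) gives

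$$\begin{gathered}\Delta\bar S_{11}=O(\rho^2)(1+|\Delta\bar Y_{11}|),\qquad \Delta\bar Y_{22}=O(\rho^2)(1+|\Delta\bar S_{22}|),\\ \frac{\Delta\bar Y_{12}}{yg}+\frac{\Delta\bar S_{12}}{sh}=O(1).\end{gathered}\tag{13}$$

With $\hat x=x+\Delta x$, equations (4) become

$$\bar S+\Delta\bar S=\hat x\bar A-\bar B,\qquad \bar A\bullet(\bar Y+\Delta\bar Y)=d.$$

The first gives $\Delta\bar S=O(1+|\hat x|)$. The same bound follows for $\Delta\bar Y_{12}$ and $\Delta\bar Y_{22}$ from (13), and then for $\Delta\bar Y_{11}$ from the second equation. Therefore

$$\hat x\bar A_{11}-\bar B_{11}=\bar S_{11}+\Delta\bar S_{11}=O(\rho^2)(1+|\hat x|).$$

In a small neighborhood this implies $\hat x=\bar B_{11}/\bar A_{11}+O(\rho^2)$. The direction is thus bounded, and $\Delta\bar S_{12}$ is close to the negative number (11). In particular, $t=-\Delta\bar S_{12}/(sh)$ is positive and of exact order $1/\rho$.

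Let $G=\operatorname{diag}(1,g)$, $H=\operatorname{diag}(h,1)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By (13),

$$\bar Y+\alpha\Delta\bar Y=y\,G\left[\begin{pmatrix}1&a\\a&b^2\end{pmatrix}+\alpha t\,\big(J+O(\rho)\big)\right]G,$$

$$\bar S+\alpha\Delta\bar S=s\,H\left[\begin{pmatrix}b^2&a\\a&1\end{pmatrix}-\alpha t\,\big(J+O(\rho)\big)\right]H.$$

The first matrix in each bracket lies in a compact set of positive definite matrices. By Lipschitz continuity of eigenvalues, $t\hat\alpha_Y=b-a+O(\rho)$ and $t\hat\alpha_S=b+a+O(\rho)$. Both maximal steps are $O(\rho)$, so the bound $1$ in (9) is inactive. Reading off the new coordinates gives, with errors $O(\rho^2)$,

$$p^+=c+ga_Y,\quad q^+=c-ha_S,\quad g^+=g\sqrt{b^2-a_Y^2},\quad h^+=h\sqrt{b^2-a_S^2}.$$

This is the assertion. ■

Lemma 2 applies only while $\Phi$ stays bounded. The following lemma shows that it does, for every $\tau$, and that $z$ then shrinks geometrically.

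**LEMMA 3** *For each $\Lambda_0$ there are $\Lambda$, $\eta>0$ and $\vartheta\in(0,1)$ with the following property. If $z_0,\dots,z_K$ lie in the region $g,h>0$, $\Phi(z_0)\le\Lambda_0$, and $\|z_{i+1}-T(z_i)\|\le\eta\|z_i\|$ for $i<K$, then*

$$\Phi(z_i)\le\Lambda,\qquad \|z_i\|\le\vartheta^i\|z_0\|,\qquad i=0,\dots,K.$$

**Proof** Direct calculation gives $a_Ya_S=(1-2\tau)a^2-\tau^2$ and

$$b^2-a_Y^2=(1-\tau)\big(1+\tau(b-a)^2\big),\qquad b^2-a_S^2=(1-\tau)\big(1+\tau(b+a)^2\big).$$

It follows that

$$\|T(z)\|^2=\|z\|^2-2gh(2\tau a^2+\tau^2), \tag{14}$$

$$\Phi(T(z))\le\frac{\Phi(z)}{\varphi(a)},\qquad \varphi(a):=(1-\tau)\sqrt{(1+\tau)^2+4\tau a^2}\ \ge\ 1-\tau^2. \tag{15}$$

We claim that there is an integer $N$ such that $\Phi(z)\ge N$ implies $\Phi(T^j(z))\le\Phi(z)/2$ for some $j\in\{1,\dots,N\}$.

Suppose not, and take a counterexample $z^{(N)}$ for each $N$. Let $a_i^{(N)}$ be the value of $a$ at $T^i(z^{(N)})$. By (15),

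$$\prod_{i<j}\varphi\big(a_i^{(N)}\big)<2,\qquad 1\le j\le N. \tag{16}$$

Since $\varphi\ge1-\tau^2$, each $a_i^{(N)}$ is bounded as $N\to\infty$. Along a diagonal subsequence, $a_i^{(N)}\to a_i$ for every $i$.

As $\Phi(z^{(N)})\to\infty$ while $a_0^{(N)}$ is bounded, a further subsequence has $g/h\to0$ or $h/g\to0$. The map $T$ commutes with $(g,h,e)\mapsto(h,g,-e)$, so we may assume the former. One application of $T$ multiplies $g/h$ by a positive continuous function of $a$. Hence $g/h\to0$ at $T^i(z^{(N)})$ for every fixed $i$.

In this limit the next value of $a$ is $a_S/\sqrt{b^2-a_S^2}$, so the next value of $a/b$ is $a_S/b$. With $b_i=\sqrt{1+a_i^2}$, this says

$$1+\frac{a_{i+1}}{b_{i+1}}=(1-\tau)\Big(1+\frac{a_i}{b_i}\Big).$$

Thus $a_i\to-\infty$ and $\varphi(a_i)\to\infty$. But (16) gives $\prod_{i<j}\varphi(a_i)\le2$ for all $j$. This contradiction proves the claim.

Put $\Lambda_1=\max\{\Lambda_0,\,2N/(1-\tau^2)\}$ and $\Lambda=2\Lambda_1(1-\tau^2)^{-N}$. If $\Phi(z)\le\Lambda_1$, then $\Phi(T^i(z))\le\Lambda/2$ for all $i\le N$. Moreover, $\Phi(T^j(z))\le\Lambda_1/2$ for some $j\in\{1,\dots,N\}$. This follows from the claim if $\Phi(z)\ge N$, and from (15) with $j=1$ otherwise.

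The set $\{\|z\|=1,\ \Phi(z)\le\Lambda_1\}$ is a compact subset of the region $g,h>0$. By continuity and homogeneity, a sufficiently small $\eta$ ensures that $\Phi(z_i)\le2\Phi(T^i(z_0))$ for $i\le\min\{N,K\}$ whenever $\Phi(z_0)\le\Lambda_1$. The sequence therefore stays in $\{\Phi\le\Lambda\}$ until it returns to $\{\Phi\le\Lambda_1\}$, where the argument restarts.

Finally, (14) gives $\|z_{i+1}\|\le\big(\sqrt{1-2\tau^2/\Lambda}+\eta\big)\|z_i\|$. We decrease $\eta$ until this factor is below one. ■

The two lemmas combine into the main negative result.

**THEOREM 4** *Let $m=2$. Assume that the old solution is nondegenerate and the perturbation is rotating. For all $\tau\in(0,1)$ and $\underline\gamma\in(0,1]$ there are a neighborhood $\mathcal N$ of $(S^*,Y^*)$ and constants $C$ and $\vartheta<1$ with the following property. Start the infeasible NT method at any interior point with $(S_0,Y_0)\in\mathcal N$ and $\gamma_0\ge\underline\gamma$. Use any $\sigma_k\in[0,1]$ and the separate steplengths (9). Then the method converges falsely, $\nu_k\to0$, and*

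$$\alpha_{S,k},\ \alpha_{Y,k}\le C\vartheta^k\sqrt{\nu_0},\qquad \|(S_k,Y_k)-(S_0,Y_0)\|\le C\sqrt{\nu_0}\qquad\text{for all }k.$$

**Proof** Apply Lemma 3 with $\Lambda_0=2/\underline\gamma$, and then Lemma 2 with the resulting $\Lambda$. Choose a closed ball $\mathcal B$ about $(S^*,Y^*)$ in which the error in Lemma 2 is at most $\eta\|z\|$.

The pair $(S^*,Y^*)$ satisfies (2) for no $x$, since otherwise $\Delta S^*=0$. We may therefore shrink $\mathcal B$ so that the same holds for all its points.

Suppose that iterates $0,\dots,K$ lie in $\mathcal B$. By (12) and induction, the two lemmas give $\Phi(z_k)\le\Lambda$ and $\|z_k\|\le\vartheta^k\|z_0\|=O(\vartheta^k\sqrt{\nu_0})$ for $k\le K$. By Lemma 2, the steplengths and displacements obey the same bound. Iterate $K+1$ is thus within $O(\sqrt{\nu_0})$ of the initial pair, uniformly in $K$. For small $\mathcal N$ it also lies in $\mathcal B$.

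Hence the estimates hold for all $k$, and $(S_k,Y_k)$ converges in $\mathcal B$. By (4), $x_k+\Delta x_k$ is bounded. Since the steplengths are summable, $x_k$ converges too. The limit violates (2) by the choice of $\mathcal B$. ■

The set of failing initial points has nonempty interior. The more accurately the old problem was solved, the smaller is the bound on the total progress.

### 4.1 Example problems

The constraint

$$\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}\succeq0$$

describes the unit disc. The problem and its dual are strictly feasible for every $d$. For $\tilde d=(1,0)^T$ we have $S^*=\operatorname{diag}(0,2)$ and $Y^*=\operatorname{diag}(1,0)$. The limiting equations are nonsingular and give $\Delta S^*_{12}=-d_2$. By Theorem 4, for every $d$ with $d_2\ne0$, all points sufficiently far along the old trajectory lead to false convergence.

The second example covers other directions and a common steplength. A *Monteiro–Zhang direction* [7, 18] replaces (6) by

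$$\operatorname{sym}\big(P(SY+\Delta S\,Y+S\Delta Y)P^{-1}\big)=\mu I, \tag{17}$$

where the nonsingular matrix $P$ may change between iterations. The family includes the NT, AHO and HKM directions. For $\delta>0$, consider

$$\underset{x\in\mathbb R}{\text{minimize}}\quad x\qquad\text{subject to}\quad\begin{pmatrix}x&-\delta\\-\delta&1\end{pmatrix}\succeq0. \tag{18}$$

This problem and its dual are strictly feasible. The nearby problem has $\delta=0$, and its trajectory is

$$x_0=\tilde\mu,\qquad S_0=\operatorname{diag}(\tilde\mu,1),\qquad Y_0=\operatorname{diag}(1,\tilde\mu). \tag{19}$$

**THEOREM 5** *Let $\tau\in(0,1)$ and $\delta>2\sqrt{\tilde\mu}/\tau$. Apply the infeasible method to (18) from (19), with any Monteiro–Zhang directions, any $\sigma_k\in[0,1]$, and common or separate steps given by (9). Then $S_kY_k=\nu_kI$ for all $k$, and the method converges falsely. Its limit solves (18) with $\delta$ replaced by a number $q_\infty\le2\sqrt{\tilde\mu}/\tau$.*

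**Proof** Suppose that $SY=\nu I$. Then $\Delta S\,Y+S\Delta Y-(\mu-\nu)I=UY$ for a symmetric $U$. Equation (17) becomes the Lyapunov equation

$$\operatorname{sym}\big((PUP^T)(P^{-T}YP^{-1})\big)=0,$$

which is equivalent to $U=0$. So is (6), because $W=Y/\sqrt\nu$. All the directions therefore coincide at such a point.

The initial point has the form

$$x=q^2+\nu,\qquad S=\begin{pmatrix}x&-q\\-q&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&q\\q&x\end{pmatrix},$$

with $q=0$. Every point of this form has $SY=\nu I$. With $r=\delta-q$, substitution shows that its direction is

$$\Delta x=\mu-\nu+2qr,\qquad \Delta S=\begin{pmatrix}\Delta x&-r\\-r&0\end{pmatrix},\qquad \Delta Y=\begin{pmatrix}0&r\\r&\Delta x\end{pmatrix}.$$

The matrices $S+\alpha\Delta S$ and $Y+\alpha\Delta Y$ have the same eigenvalues. Hence the two maximal steps have a common value $\hat\alpha$, and the form is preserved, with

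$$q^+=q+\alpha r,\qquad \nu^+=\nu-\alpha(\nu-\mu)-\alpha^2r^2.$$

If $r>0$, then $\hat\alpha(\nu-\mu)+\hat\alpha^2r^2=\nu$. Thus $\hat\alpha r\le\sqrt\nu$, and the step $\tau\hat\alpha$ gives $\nu^+\le(1-\tau^2)\nu$. Now

$$\tau\sqrt{\tilde\mu}\,\sum_{i\ge0}(1-\tau^2)^{i/2}\le\frac{2\sqrt{\tilde\mu}}\tau<\delta.$$

By induction, $q_k+\tau\hat\alpha_kr_k$ is bounded by a partial sum of this series. Hence $\tau\hat\alpha_k<1$, the step $\tau\hat\alpha_k$ is taken, and $\nu_{k+1}\le(1-\tau^2)^{k+1}\tilde\mu$. The conclusions follow. ■

For $\tau=0.99$ and $\tilde\mu=10^{-8}$, every $\delta\ge2.1\cdot10^{-4}$ causes failure. Conversely, the formula for $\nu^+$ shows that the first step is a full step if $\delta^2\le\tau(\sigma_0+\tau-1)\tilde\mu$. The threshold $\sqrt{\tilde\mu}$ thus has the right order when $\sigma_0>1-\tau$.

## 5. Convergence without safeguards

We return to arbitrary order. We show that NT steps restore centrality by themselves unless the term $\Delta S\bullet\Delta Y$ interferes. Fix $\tau\in(0,1)$ and $\sigma_{\min}\in(0,1]$. Call a step from an interior pair *regular* if it satisfies (6) with $\sigma\in[\sigma_{\min},1]$, has the common length $\alpha$ given by (9), and obeys

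$$\nu^+\le\nu,\qquad \alpha\,\Delta S\bullet\Delta Y\ge-\sigma_{\min}\nu/8. \tag{20}$$

Equations (4) are not required. Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $SY/\nu$, and put

$$\Sigma_j=\lambda_1+\dots+\lambda_j,\qquad \kappa=\frac{\big(\tau(1-\tau)\sigma_{\min}\big)^2}{4m}.$$

Thus $\Sigma_1=\gamma$ and $\Sigma_m=m$. A single small eigenvalue may decrease in a step. The next lemma controls the sum of a group of small eigenvalues that is well separated from the rest.

**LEMMA 6** *A regular step has the following properties.*

*(i) $\alpha\ge\tau^2\gamma/(2m)$.*

*(ii) $\Sigma_j^+\ge(1-\tau)^2\Sigma_j$ for all $j$.*

*(iii) If $j<m$, $0<\omega\le\lambda_1$, $\ell\le\min\{1,\lambda_{j+1}\}$ and $\Sigma_j\le\sigma_{\min}\ell/16$, then*

$$\Sigma_j^+\ge\min\big\{\Sigma_j+\kappa\omega,\ \kappa\sqrt{\omega\ell}\big\}.$$

**Proof** After scaling and an orthogonal change of basis, we may assume that $\nu=1$ and $V=\operatorname{diag}(\sqrt{\lambda_i})$.

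If $\alpha=1$, (i) is clear. Otherwise $V+(\alpha/\tau)D_S$ or $V+(\alpha/\tau)D_Y$ is singular. By (7) and (20),

$$\tau^2\gamma\le\alpha^2\big(\|D_S\|^2+\|D_Y\|^2\big)\le\alpha^2m/\gamma+\alpha/4.$$

This is impossible if $\alpha<\tau^2\gamma/(2m)$, which proves (i).

For $\beta\in[0,\alpha]$, put $P(\beta)=V+\beta D_S$ and $Q(\beta)=V+\beta D_Y$. Let $f(\beta)$ be the sum of the $j$ smallest eigenvalues of $P(\beta)Q(\beta)$. Then $f(0)=\Sigma_j$, and $\Sigma_j^+\ge f(\alpha)$ because $\nu^+\le1$.

The rule (9) gives $P(\alpha)\succeq(1-\tau)V$. Since $P(\beta)$ is a convex combination of $V$ and $P(\alpha)$, it follows that $P(\alpha)\succeq(1-\tau)P(\beta)$. The same holds for $Q$. The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. Hence

$$f(\alpha)\ge(1-\tau)^2f(\beta),\qquad 0\le\beta\le\alpha. \tag{21}$$

The choice $\beta=0$ gives (ii).

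For (iii), put $\bar\beta=\sigma_{\min}\sqrt{\omega\ell}/(2m)$ and $\beta=\min\{\alpha,\bar\beta\}$. Define

$$H=\tfrac\beta2(\sigma V^{-1}-V),\qquad M=V+H,\qquad E=\tfrac\beta2(D_S-D_Y).$$

Then $P(\beta)=M+E$ and $Q(\beta)=M-E$, so the symmetric part of their product is $M^2-E^2$. By (20),

$$\|E\|^2=\|H\|^2-\beta^2D_S\bullet D_Y\le\|H\|^2+\beta\sigma_{\min}/8.$$

The matrix $M$ is diagonal with positive diagonal entries, and

$$M_{ii}\le\frac{\sqrt\ell}4+\frac{\beta}{2\sqrt\omega}\le\frac{\sqrt\ell}2\quad(i\le j),\qquad M_{ii}\ge\frac{\sqrt{\lambda_i}}2\ge\frac{\sqrt\ell}2\quad(i>j).$$

Its first $j$ diagonal entries are therefore its $j$ smallest.

We now use an argument of Fan [3]. Let the orthonormal columns of $U$ span an invariant subspace of $P(\beta)Q(\beta)$ belonging to its $j$ smallest eigenvalues. Then

$$f(\beta)=\operatorname{trace}\big(U^T(M^2-E^2)U\big)\ge\sum_{i\le j}M_{ii}^2-\|E\|^2.$$

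Since $M_{ii}^2-H_{ii}^2=(1-\beta)\lambda_i+\beta\sigma$, we obtain

$$f(\beta)\ge\Sigma_j+\beta j\sigma-\beta\Sigma_j-\sum_{i>j}H_{ii}^2-\frac{\beta\sigma_{\min}}8.$$

Here $\Sigma_j\le\sigma_{\min}/16$. Since $\omega\le\ell/16$, we also have

$$\sum_{i>j}H_{ii}^2\le\frac{\beta^2}4\Big(\frac m\ell+m\Big)\le\frac{\beta\bar\beta m}{2\ell}\le\frac{\beta\sigma_{\min}}{16}.$$

Consequently, $f(\beta)\ge\Sigma_j+\beta\sigma_{\min}/2$. If $\beta=\alpha$, then (i) gives $\Sigma_j^+\ge\Sigma_j+\kappa\omega$. If $\beta=\bar\beta$, then (21) gives $\Sigma_j^+\ge\kappa\sqrt{\omega\ell}$. ■

We apply this lemma backwards in time.

**THEOREM 7** *There are $\bar\gamma>0$ and an integer $N\geq1$, depending only on $m$, $\tau$ and $\sigma_{\min}$, such that every sequence of regular steps satisfies*

$$\gamma_k\ge\min\big\{\bar\gamma,\ 2^{\lfloor k/N\rfloor}(1-\tau)^{2N}\gamma_0\big\}. \tag{22}$$

**Proof** Define

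$$R_1=2,\qquad R_{j+1}=\frac{8R_j^2}{\kappa^2},\qquad \bar\gamma=\frac1{R_m},\qquad N=\sum_{j<m}\Big\lceil\frac{R_j}\kappa\Big\rceil.$$

We claim that if $0<\omega\le\bar\gamma$, $K\geq N$, and $\gamma_k\ge\omega$ for $K-N\le k<K$, then $\gamma_K>2\omega$.

Let superscripts denote iteration numbers. Suppose that $\Sigma_j^k\le R_j\omega$ for some $j<m$ and $K-N<k\le K$. Put $\ell=R_{j+1}\omega/2\le1$. By Lemma 6(ii) and the definition of $\kappa$,

$$\Sigma_j^{k-1}\le R_j\omega/(1-\tau)^2\le\sigma_{\min}\ell/16.$$

There are two cases.

- If $\lambda_{j+1}^{k-1}<\ell$, then $\Sigma_{j+1}^{k-1}\le2\ell=R_{j+1}\omega$.
- Otherwise Lemma 6(iii) applies. Since $\kappa\sqrt{\omega\ell}=2R_j\omega>\Sigma_j^k$, it gives $\Sigma_j^{k-1}\le\Sigma_j^k-\kappa\omega$.

Because $\Sigma_j$ is positive, the first case occurs within $\lceil R_j/\kappa\rceil$ backward steps. If $\gamma_K\le2\omega$, we may start with $j=1$ and $k=K$. Within $N$ backward steps we reach an iterate with $\Sigma_m\le R_m\omega\le1$. This contradicts $\Sigma_m=m$ and proves the claim.

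For $k<N$, (22) follows from Lemma 6(ii). For $K\ge N$, it follows by induction from the claim, with $\omega$ equal to the right side of (22) at $k=K-N$. ■

By (8) and (10), the steps of the homogeneous method are regular. It therefore recovers from every warm start, including those of Section 4.

**COROLLARY 8** *Start the homogeneous method at any $u_0$ with $\mathbf S_0,\mathbf Y_0\succ0$. Use the common steplength (9) and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$. Put $\theta_k=\nu_k/\nu_0$. Then $F(u_k)=\theta_kF(u_0)$, and for $\epsilon\in(0,1)$ we have $\theta_k\le\epsilon$ whenever*

$$k\ge C\big(1+\log(1/\gamma_0)+\log(1/\epsilon)\big).$$

*The constant $C$ depends only on $m$, $\tau$, $\sigma_{\min}$ and $\sigma_{\max}$. If (2)–(3) has a solution, then the residuals and the complementarity of $(x_k,S_k,Y_k)/\xi_k$ tend to zero R-linearly.*

**Proof** Each step multiplies both $F$ and $\nu$ by $1-\alpha_k(1-\sigma_k)$. Apply Theorem 7 with order $m+1$. After $O(1+\log(1/\gamma_0))$ steps we have $\gamma_k\ge\bar\gamma$, and Lemma 6(i) then bounds $\alpha_k$ from below. This proves the first assertion.

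Let $(x^\circ,S^\circ,Y^\circ)$ be a solution. Both $(x^\circ,S^\circ,Y^\circ,1,0)$ and $u_k-\theta_ku_0$ lie in the kernel of $F$. Polarizing the form $\mathbf S\bullet\mathbf Y$ gives

$$S_k\bullet Y^\circ+S^\circ\bullet Y_k+\zeta_k=\theta_k\Gamma,\qquad \Gamma=S_0\bullet Y^\circ+S^\circ\bullet Y_0+\zeta_0.$$

Thus $\zeta_k\le\theta_k\Gamma$. Since $\xi_k\zeta_k\ge\gamma_k\theta_k\nu_0$, we get $\xi_k\ge\gamma_k\nu_0/\Gamma$, which is bounded away from zero by (22). ■

For a warm start on the old trajectory, take $\xi_0=1$ and $\zeta_0=\tilde\mu$, so that $\gamma_0=1$. Suppose that the new problem has a solution and that the starting points stay bounded as $\tilde\mu\to0$. Then $\xi_k=\Omega(\tilde\mu)$, and accuracy $\epsilon$ is reached in $O(\log(1/\tilde\mu)+\log(1/\epsilon))$ iterations.

Theorem 7 also shows that the kind of limit found in Theorem 5 is the only one possible for the NT direction with a common step.

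**COROLLARY 9** *Apply the infeasible NT method from any interior point, with the common steplength (9) and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$. Put $B_0=\mathcal Ax_0-S_0$ and $d_0=\mathcal A^*Y_0$. If the iterates converge, then their limit is an exact solution of the problem with data $(1-\theta)(B,d)+\theta(B_0,d_0)$, where $\theta=\prod_k(1-\alpha_k)$.*

**Proof** Let $\theta_k=\prod_{i<k}(1-\alpha_i)$. Iterate $k$ satisfies (2) for the data $(1-\theta_k)(B,d)+\theta_k(B_0,d_0)$. It remains to show that $\nu_k\to0$.

Put $S'=B_0-B$, and choose $Y'$ with $\mathcal A^*Y'=d-d_0$. By (4),

$$(\Delta S_k-\theta_kS')\bullet(\Delta Y_k-\theta_kY')=0.$$

Hence

$$\alpha_k\,\Delta S_k\bullet\Delta Y_k=\theta_k\big(Y'\bullet(S_{k+1}-S_k)+S'\bullet(Y_{k+1}-Y_k)-(\theta_k-\theta_{k+1})\,S'\bullet Y'\big)\to0.$$

Suppose that $\nu_k$ has a positive limit. By (8), all sufficiently late steps are then regular and satisfy $\nu_{k+1}\le\big(1-\alpha_k(1-\sigma_{\max})/2\big)\nu_k$. Theorem 7 and Lemma 6(i) bound $\alpha_k$ away from zero. Thus $\nu_k\to0$, a contradiction. ■

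## 6. Summary

The resemblance between warm starts and false convergence noted in [4] becomes an actual failure in semidefinite programming. Rotating the old solution uses up complementarity, and the infeasible method can run out of it before it reaches feasibility. For order two, with the NT direction and separate steps, this happens at every nondegenerate solution and for every rotating perturbation, once a start of given centrality is accurate enough. The homogeneous model removes the responsible term. There, NT steps with a common steplength and $\sigma_k$ bounded away from zero and one need only the fraction-to-the-boundary rule.

Three restrictions remain. False convergence on an open set has been shown only for order two with separate NT steps. Corrector steps are not covered. Finally, the constants in Theorem 7 are doubly exponential in $m$, so Corollary 8 gives a rate that is independent of the data but not a polynomial iteration bound.
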